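# Agnostic Transfer Learning with Ties

Claude

*Autonomous unpublished manuscript*

## Abstract

Is a ranking of the hypotheses the only knowledge that can be transferred when nothing is assumed about the loss? Yu and Avestimehr proved that it is, when scenarios are classified by a single risk minimizer. We show that the answer changes once ties are taken into account. Suppose the side information is a list of groups of hypotheses, any $d$ of which share a member. We give an algorithm whose expected learning error is $O(\sqrt{L/(dn)}+L/n)$, with $L=\log(e+k/d)$, whenever the $k$-th group consists of minimizers. This holds for every bounded loss, without knowledge of $k$. In general, no ranking, prior or data-independent regularizer achieves it. We prove that a slightly sharper form of the bound is optimal, and that $\sqrt d$ is the largest possible gain over priors for groups of dual VC dimension $d$.

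## 1 Introduction

Experience from earlier tasks is usually passed to a learner as a preference among hypotheses, such as a ranking, a penalty or a prior. The agnostic transfer learning framework of Yu and Avestimehr [17] justifies this practice. It records, for each hypothesis $h$, the error that an algorithm guarantees when $h$ minimizes the risk. Their result is that every such record is matched, up to a constant, by an algorithm that uses only a ranking. With $n$ samples, the error at rank $k>1$ is of order $\sqrt{\log k/n}$.

This accounting looks at one minimizer at a time. A model with spare capacity, however, tends to have many minimizers, and experience may suggest which hypotheses will be optimal *together*. The known way to profit from ties is through their total prior mass. If a set $S$ consists of minimizers, a prior $\pi$ gives an error of order $\sqrt{\log(1/\pi(S))/n}$. We ask whether this is all that ties can offer.

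We find that a learner can also profit from the way the candidate sets overlap, even when each has very small mass.

**Theorem (Informal).** *Let $S_1,S_2,\dots$ be groups of hypotheses, any $d$ of which have a common member. A single algorithm has expected learning error*

$$O\left(\sqrt{\frac{\log(e+k/d)}{d\,n}}\right)$$

*whenever all members of $S_k$ minimize the risk and $n\ge d\log(e+k/d)$. Its error is $0$ if $k\le d/4$. If no hypothesis lies in more than $d$ groups, this trade-off is optimal, and every regularized empirical risk minimizer is worse by a factor of order $\sqrt d$ once the list is long enough.*

Thus $d$-fold overlap is worth a $d$-fold larger sample. We also determine the rate for smaller $n$, where the separation is more drastic. There the error can be $O(1/n)$ while every regularized algorithm has constant error. No noise condition or curvature of the loss is involved.

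**Practical application.** A device can install $d$ of $m$ modules, which are ranked by past experience, and it can evaluate any configuration on its local data. The modules may interact arbitrarily on individual data points. Assume only that adding a module never increases the *expected* loss. Our algorithm then selects a configuration that does as well as module $k$ alone, up to the error above, simultaneously for all $k$. Our lower bound shows that this exchange rate between storage and data is optimal.

Section 2 reviews related work, and Section 3 sets up the problem. The main theorems are stated in Section 4 and proved in Sections 5 and 6. Section 7 treats very high confidence and lists what remains open.

## 2 Prior works

The closest work is [17], which corresponds to singleton groups. Trade-offs between guarantees against individual experts were studied by Koolen [8]. Majumdar [10] proved lower bounds for learning with prior information and asked when PAC-Bayes bounds give the optimal trade-off. Theorem 2(b) below answers a version of this question in the framework of [17].

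Guarantees in terms of the prior mass of a set go back to McAllester [12]. Their online counterparts are quantile regret bounds [4, 9]. Negrea et al. [13] proved that the usual quantile bound is minimax optimal when the good set can be *any* set of a given size. We show that it can be far from optimal when the good set comes from a known family.

Another line of work lets a learner choose several items and compares it with the best single item. Falck and Orton [5] and Bhaskara et al. [1] assume that, on each data point, a set incurs the minimum loss of its members. Two items then suffice for regret $O(\log m)$ [1]. Streeter and Golovin [15] assume monotone submodular payoffs. Our losses have no pointwise structure, and the optimal rate is different.

Several of our tools are borrowed. Lemma 1 rests on Hoeffding's projection inequality [7]. Scoring an item by its effect on a random set is familiar from submodular maximization [16]. Variance-sensitive exponential weights appear in [3], a separate learning rate for each expert in [6], and online-to-batch conversion in [2]. Our hard instance uses a coverage objective, as lower bounds for submodular maximization do [15]. Lemma 4 is a standard double-sampling argument, related to Matoušek's $(p,q)$-theorem [11].

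## 3 Preliminaries

The learner observes i.i.d. data $x_1,\dots,x_n\sim P$, with any labels included in $x_t$. It knows a finite class $\mathcal H$ and a loss $l(x,h)\in[0,1]$, and it may randomize. As in [17], the data domain is as large as needed. Write

$$R(h)=\mathbb E_P[l(x,h)],\qquad \epsilon(h)=R(h)-\min_{h'\in\mathcal H}R(h'),$$

and let $R_{\rm Emp}$ be the empirical risk. For a distribution $\nu$ on $\mathcal H$, the quantities $R(\nu)$ and $\epsilon(\nu)$ are averages under $\nu$. Logarithms are natural.

The side information is a list of nonempty *groups* $S_1,\dots,S_m\subseteq\mathcal H$. For a group $S$, define

$$\mathcal P_S=\{(P,l):\epsilon(h)=0\text{ for all }h\in S\}.$$

A *learning error function* $(\epsilon^*_k)_{k\le m}$ is *achievable with probability $1-\delta$* if some algorithm's output $\hat h$ satisfies $\mathbb P[\epsilon(\hat h)\le\epsilon_k^*]\ge1-\delta$ for all $k$ and all $(P,l)\in\mathcal P_{S_k}$. It is *achievable in expectation* if instead $\mathbb E[\epsilon(\hat h)]\le\epsilon^*_k$. In that case, $(\epsilon^*_k/\delta)$ is achievable with probability $1-\delta$ by Markov's inequality.

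Let $F_h=\{k:h\in S_k\}$. We use three measures of overlap.

- The groups are *$d$-wise intersecting* if any $d$ or fewer of them have a common member.
- Their *degree* is $\max_h|F_h|$.
- Their *dimension* is the VC dimension of $\{F_h:h\in\mathcal H\}$. It is at most the degree.

The main example is the *slot system*, in which $\mathcal H=\{A\subseteq[m]:|A|\le d\}$ and $S_k=\{A\in\mathcal H:k\in A\}$. It is $d$-wise intersecting and has degree at most $d$. Throughout, $d$ is a positive integer.

Our rates are expressed through

$$\psi_d(L)=\min\left\{1,\ \frac1n+\frac{L}{n\log\big(1+\sqrt{dL/n}\big)}\right\},\qquad L_k=\log\Big(e+\frac kd\Big).$$

Since $\xi/(1+\xi)\le\log(1+\xi)\le\xi$ for $\xi>0$,

$$\min\Big\{1,\sqrt{\tfrac{L}{dn}}\Big\}\le\psi_d(L)\le\sqrt{\tfrac{L}{dn}}+\tfrac{L+1}{n}.\tag{1}$$

The function $\psi_d$ is nondecreasing. For $\lambda\ge1$, monotonicity and concavity of the logarithm give

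$$\psi_d(\lambda L)\le\lambda\,\psi_d(L),\qquad \psi_d(L)\le\sqrt\lambda\,\psi_{\lambda d}(L).\tag{2}$$

We use one result from [17, Section 5].

**Fact 1.** *Fix a sequence $h_1,h_2,\dots$ and $\delta<1/4$. Let $e_1=0$ and $e_j=4\sqrt{\log(j/\delta)/n}$ for $j>1$. Let $\hat h$ minimize $R_{\rm Emp}(h_j)+e_j/2$. If $h_k$ has the least risk in the sequence, then $R(\hat h)\le R(h_k)+e_k$ with probability at least $1-\delta$.*

Suppose the sequence is drawn i.i.d. from a prior $\pi$. With probability at least $1-\delta/2$, it meets $S_k$ within $\lceil\log(2/\delta)/\pi(S_k)\rceil$ terms. So for $\delta<1/2$, a random ranking achieves

$$\epsilon^*_k=O\left(\min\left\{1,\sqrt{\frac1n\log\frac1{\delta\,\pi(S_k)}}\right\}\right).\tag{3}$$

This is the benchmark against which we compare.

## 4 Main Results

**Theorem 1 (Algorithmic Upper Bound).** *Suppose the groups are $d$-wise intersecting. There is an algorithm such that, for every $(P,l)$ and every $k$,*

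$$\mathbb E[R(\hat h)]\le\max_{h\in S_k}R(h)+6\,\psi_d(L_k).$$

*Its output always lies in $S_k$ for every $k\le d/4$. In particular, the following function is achievable in expectation:*

$$\epsilon_k^*=\begin{cases}0&k\le d/4,\\ 6\,\psi_d(L_k)&k>d/4.\end{cases}$$

**Theorem 2 (Matching Lower Bound).** *Let $(\epsilon_k^*)$ be achievable with probability $1-\delta$, where $\delta<1/2$.*

*(a) If the degree is at most $d$, the groups can be reordered so that*

$$\epsilon_k^*\ge\tfrac1{64}\,\psi_d(L_k)\qquad\text{for all }k\ge16d.$$

*(b) If the dimension is at most $d$, there is a prior $\pi$ of full support such that*

$$\epsilon_k^*\ge\tfrac1{650}\,\psi_d\Big(\log\frac1{\pi(S_k)}\Big)\qquad\text{whenever }\pi(S_k)\le2^{-24}.$$

*Remark 1 (The Achievable Region).* Suppose the groups are $d$-wise intersecting and have degree at most $d$. Neither property depends on their order. Theorems 1 and 2(a) therefore determine the achievable region, both in expectation and for each fixed $\delta<1/2$. They do so up to constant factors in the error and in the rank at which the error becomes positive. The lower bound at rank $k$ holds even for a learner who is told that the good group is among the first $k$.

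*Remark 2 (Approximate Ties).* The first inequality of Theorem 1 makes no assumption on the scenario. If the members of $S_k$ are only within $\alpha$ of optimal, the error grows by at most $\alpha$. In the slot system with a risk that is nonincreasing under inclusion, $\max_{h\in S_k}R(h)=R(\{k\})$. This gives the application in Section 1.

*Remark 3 (Comparison to Priors).* By (1), (3) and Theorem 2(b), at constant confidence every algorithm is matched within a factor $O(\sqrt d)$ by a random ranking, where $d$ is the dimension. The only exceptions are groups of constant prior mass, which play the role of the top-ranked hypothesis in [17]. Hence the sufficiency of rankings extends to every family of bounded dimension. The next theorem, proved in Appendix A, shows that the factor $\sqrt d$ cannot be reduced.

Call an algorithm *regularized* if it returns a minimizer of $R_{\rm Emp}(h)+\gamma(h)$. The penalty $\gamma:\mathcal H\to\mathbb R\cup\{\infty\}$ must be finite somewhere and independent of the data. It may be random, and it may depend on $n$, $l$ and the groups. This covers the algorithms behind Fact 1 and (3). It also covers sampling from a Gibbs posterior, by adding Gumbel noise to the penalty. Define $\tau$ by

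$$1/\tau=\max_\pi\min_k\pi(S_k).$$

**Theorem 3 (Limits of Regularization).** *Suppose $\tau\ge20000$. For every regularized algorithm, there are an index $k$ and a scenario in $\mathcal P_{S_k}$ in which, with probability at least $1/2$,*

$$\epsilon(\hat h)\ge\frac18\min\left\{1,\sqrt{\frac{\log(\tau/5)}n}\right\}.$$

In the slot system with $m\ge d$, we have $\tau=m/d$. For $m\ge20000d$ and $n\ge d\log(m/d)$, Theorem 1 therefore improves on every regularized algorithm by a factor $\Omega(\sqrt d)$. For a more extreme case, fix $n$, take $m=d^2$, and let $d$ be large. Theorem 1 then gives expected error $O(1/n)$ for all groups. Every regularized algorithm has, for some group, error at least $1/8$ with probability at least $1/2$.

## 5 Algorithmic Upper Bound

If $m\le d$, we return a common member of all groups, so assume $m>d$. For each nonempty $I\subseteq[m]$ with $|I|\le d$, fix a hypothesis $h(I)\in\bigcap_{k\in I}S_k$.

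The algorithm scores group $k$ by the average loss of $h(I)$, where $I$ contains $k$ and many random indices. Every hypothesis in this average belongs to $S_k$, so the expected score is at most the worst risk in $S_k$. A bounded function of many independent indices depends only weakly on each one, so the scores have variance $O(1/d)$ across groups. This permits a larger learning rate. Half of the $d$ positions in $I$ are kept for groups that have already earned a large weight.

---

**Algorithm 1** Transfer Learning with Ties

1. **Input:** data $x_1,\dots,x_n$, loss $l$, and $d$-wise intersecting groups $S_1,\dots,S_m$.
2. Set $s=\lceil d/2\rceil$. For each $k$, set
$$\eta_k=\log\big(1+\sqrt{dL_k/n}\big),\qquad\phi_k=e^{\eta_k}-1-\eta_k,\qquad w_k=\min\{1,(d/(4k))^2\}.$$
3. **For** $t=1,\dots,n$:
   - Call the indices in $G=\{k:w_k\ge1\}$ *reserved* and the others *active*. The steps below involve only active indices.
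   - Set $u_k=w_k/(1+\phi_k/s)$. Define probability vectors $a_k\propto\eta_ku_k$ and $b_k\propto\phi_ku_k$, and let $q=(a+b)/2$.
   - Let $\nu_{t,k}$ be the law of $h(G\cup\{k,K_2,\dots,K_s\})$, where the $K_i$ are i.i.d. from $q$. Let $\nu_t=\sum_ka_k\nu_{t,k}$.
   - Set $g_k=\mathbb E_{h\sim\nu_{t,k}}[l(x_t,h)]$ and $r_{t,k}=\sum_ja_jg_j-g_k$.
   - Update $w_k\leftarrow u_ke^{\eta_kr_{t,k}}$.
4. **Return** $\hat h\sim\bar\nu=\frac1n\sum_t\nu_t$.

---

The initial total weight is at most $\int_0^\infty\min\{1,(d/(4y))^2\}\,dy=d/2$. As long as this bound persists, $|G|\le\lfloor d/2\rfloor$. Then some index is active and $|G|+s\le d$, so the round is well defined. The next two lemmas show by induction that the bound does persist.

**Lemma 1.** *In each round, $\sum_ka_kr_{t,k}=0$ and $\sum_kb_kr_{t,k}^2\le1/s$.*

*Proof.* The first identity follows from the definition of $r_{t,k}$.

For the second, hold the data fixed and draw $K_1,\dots,K_s$ independently from $q$. Let

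$$f=l\big(x_t,h(G\cup\{K_1,\dots,K_s\})\big),\qquad U=\sum_{i=1}^s g_{K_i}.$$

By symmetry, $\mathbb E[f\mid K_i]=g_{K_i}$ for every $i$. Hence

$$\operatorname{Cov}(f,U)=s\operatorname{Var}_q(g)=\operatorname{Var}(U).$$

Cauchy–Schwarz now gives $\operatorname{Var}(U)\le\operatorname{Var}(f)\le1/4$. Thus $\operatorname{Var}_q(g)\le1/(4s)$.

Because $q=(a+b)/2$,

$$\operatorname{Var}_q(g)=\tfrac12\operatorname{Var}_a(g)+\tfrac12\operatorname{Var}_b(g)+\tfrac14(\mathbb E_ag-\mathbb E_bg)^2.$$

Consequently,

$$\sum_kb_kr_{t,k}^2=\operatorname{Var}_b(g)+(\mathbb E_ag-\mathbb E_bg)^2\le4\operatorname{Var}_q(g)\le\frac1s.\qquad\square$$

**Lemma 2.** *The total weight never increases.*

*Proof.* For $|r|\le1$, the exponential series gives $e^{\eta_kr}\le1+\eta_kr+\phi_kr^2$. Summing over active indices and applying Lemma 1,

$$\sum_ku_ke^{\eta_kr_{t,k}}\le\sum_ku_k+\sum_k\eta_ku_kr_{t,k}+\sum_k\phi_ku_kr_{t,k}^2\le\sum_ku_k\Big(1+\frac{\phi_k}s\Big).$$

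The right side is the total active weight before the update. Reserved weights do not change. $\square$

This calculation explains the two vectors. The vector $a$ cancels the linear term, while mixing $b$ into $q$ controls the quadratic term. Together they let each rank use its own learning rate.

*Proof of Theorem 1.* A reserved index stays reserved, and in those rounds $\nu_t$ is supported on its group. Indices $k\le d/4$ are reserved from the start, which proves the claim about them.

Now fix any $k$, and set $r_{t,k}=0$ in the rounds where $k$ is reserved. We claim that, for every data sequence,

$$\sum_{t=1}^nr_{t,k}\le1+\frac{6L_k}{\eta_k}.\tag{4}$$

This is clear if $k$ is never active. Otherwise, let $T$ be its last active round. The initial weight satisfies $\log(1/w_k)\le2\log4+2L_k\le5L_k$. At the start of round $T$ the weight is below $1$, so

$$0>-5L_k+\eta_k\sum_{t<T}r_{t,k}-\frac{n\phi_k}s.$$

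With $\xi=\sqrt{dL_k/n}$, we have $\phi_k=\xi-\log(1+\xi)\le\xi^2/2$. Hence $n\phi_k/s\le L_k$. Adding $r_{T,k}\le1$ proves (4).

Let $v_k=\max_{h\in S_k}R(h)$. The reserved set and the distributions used in round $t$ depend only on $x_1,\dots,x_{t-1}$. If $k$ is active, the conditional mean of $r_{t,k}$ is $R(\nu_t)-R(\nu_{t,k})$, and $R(\nu_{t,k})\le v_k$. If $k$ is reserved, then $R(\nu_t)\le v_k$. In both cases,

$$R(\nu_t)-v_k\le\mathbb E[r_{t,k}\mid x_1,\dots,x_{t-1}].\tag{5}$$

Averaging (5) over $t$ and using (4),

$$\mathbb E[R(\hat h)]-v_k\le\frac1n+\frac{6L_k}{n\eta_k}.$$

The left side is also at most $1$, so it is at most $6\psi_d(L_k)$. $\square$

*Remark 4 (Computation).* The algorithm need not enumerate $\mathcal H$. Replace each $g_k$ by an average of $\lceil2s\log(2mn^2)\rceil$ independent evaluations, and set $u_k=w_k/(1+4\phi_k/s)$. Never reserve more than $\lfloor d/2\rfloor$ indices.

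By Hoeffding's inequality, with probability at least $1-1/n$ every estimate is accurate to $1/(2\sqrt s)$. On this event, Lemma 1 holds with $4/s$ in place of $1/s$. Lemma 2 then holds, the cap on reservations has no effect, and (4) holds with $9$ in place of $6$. Off this event, the sum in (4) is at most $n$.

The estimates are unbiased, so (5) remains valid when we also condition on past random choices. Theorem 1 therefore holds with constant $9$, using $O(mnd\log(mn))$ evaluations of $h(\cdot)$ and $l$.

## 6 Matching Lower Bound

We first treat groups of bounded degree. We then reduce bounded dimension to that case by selecting a suitable subfamily.

### 6.1 The bounded degree case

**Lemma 3.** *Let $T_1,\dots,T_N$ be nonempty subsets of $\mathcal H$, with repetitions allowed. Suppose each hypothesis lies in at most $D$ of them, and $N\ge16D$. For every algorithm, there are an index $i$ and a scenario in $\mathcal P_{T_i}$ in which*

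$$\mathbb P\Big[\epsilon(\hat h)\ge\tfrac1{32}\psi_D\big(\log(N/D)\big)\Big]\ge\tfrac12.$$

*Proof.* Put $L=\log(N/D)$, $\rho=1/(2D)$ and $A_h=\{i:h\in T_i\}$. A data point is a vector $x\in\{0,1\}^N$, and the loss is

$$l(x,h)=(1-\rho)^{D-|A_h|}\prod_{j\in A_h}(1-x(j)).$$

Under $P_0$, the coordinates are independent $\mathrm{Ber}(\rho)$ variables. Under $P_i$, coordinate $i$ is changed to $\mathrm{Ber}(\rho+\theta)$, where $0<\theta\le1/4$. The risk under $P_i$ is

$$R(h)=(1-\rho)^D-\theta(1-\rho)^{D-1}\,\mathbb 1[h\in T_i].\tag{6}$$

So the minimizers are exactly $T_i$, and every other hypothesis has error at least $\theta/2$.

Let

$$p=\frac1N\sum_i\mathbb P_{P_i}[\hat h\in T_i],\qquad p_0=\frac1N\sum_i\mathbb P_{P_0}[\hat h\in T_i].$$

The degree bound gives $p_0\le D/N=e^{-L}\le1/16$. We show that $p\le1/2$ for two choices of $\theta$.

*Choice a:* $\theta=1/(4n)$. The total variation distance between $P_i^n$ and $P_0^n$ is at most $n\theta$. Hence $p\le p_0+1/4\le1/2$.

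*Choice b:* $\theta=\frac18\min\{1,L/(n\log(1+\xi))\}$, where $\xi=\sqrt{DL/n}$. Then

$$8D\theta\le\frac{\xi^2}{\log(1+\xi)}\le\xi(1+\xi),$$

so $1+8D\theta\le(1+\xi)^2$. We bound the Kullback–Leibler divergence by its symmetrized version and use $1-\rho-\theta\ge1/4$:

$$\mathrm{KL}(P_i\|P_0)\le\theta\log\Big(1+\frac{\theta}{\rho(1-\rho-\theta)}\Big)\le\theta\log(1+8D\theta)\le\frac L{4n}.$$

Apply the data processing inequality to the event $\{\hat h\in T_i\}$, with $i$ uniformly random. This gives

$$\frac L4\ge\mathrm{KL}\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(p_0)\big)\ge pL-\log2.$$

Since $L\ge4\log2$, again $p\le1/2$.

The larger of the two values of $\theta$ is at least $\psi_D(L)/16$. With that value, some $i$ has $\mathbb P_{P_i}[\hat h\notin T_i]\ge1/2$, and the lemma follows. $\square$

To prove Theorem 2(a), order the groups so that $\epsilon_1^*\le\epsilon_2^*\le\cdots$. For $k\ge16d$, Lemma 3 applied to the first $k$ groups gives

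$$\epsilon_k^*\ge\tfrac1{32}\psi_d(\log(k/d)).$$

Since $L_k\le2\log(k/d)$, the claim follows from (2).

In the slot system, the risk (6) is nonincreasing under inclusion. The lower bound therefore also applies to the application in Section 1.

### 6.2 Proof for bounded dimension

The following lemma is proved in Appendix B.

**Lemma 4.** *Suppose the dimension is at most $d$. Let $I\subseteq[m]$ be nonempty, and let $M\ge256$ be an integer. At least one of the following holds.*

1. *Some prior $\pi$ satisfies $\pi(S_k)>M^{-2}$ for all $k\in I$.*
2. *There are $k_1,\dots,k_{dM}\in I$, with repetitions allowed, such that each hypothesis lies in at most $5d$ of the groups $S_{k_i}$.*

For each integer $j\ge8$, let

$$I_j=\big\{k:\epsilon_k^*<\tfrac1{32}\psi_{5d}(j/3)\big\}.$$

If $I_j$ is nonempty, apply Lemma 4 with $M=2^j$. In the second alternative, Lemma 3 would give some $k\in I_j$ with $\epsilon^*_k\ge\psi_{5d}(\log(2^j/5))/32$. This is impossible because $\log(2^j/5)\ge j/3$.

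So for every $j\ge8$, there is a prior $\pi_j$ with $\pi_j(S_k)>4^{-j}$ for all $k\in I_j$. When $4^j>|\mathcal H|$, we take $\pi_j$ to be uniform. The prior

$$\pi=\sum_{j\ge8}2^{7-j}\pi_j$$

has full support, and $\pi(S_k)>8^{-j}$ whenever $k\in I_j$.

Suppose $\pi(S_k)\le2^{-24}=8^{-8}$. Let $j\ge8$ be the largest integer with $\pi(S_k)\le8^{-j}$. Then $k\notin I_j$, and $\log(1/\pi(S_k))\le(j+1)\log8\le3j$. By (2),

$$\epsilon_k^*\ge\frac{\psi_{5d}(j/3)}{32}\ge\frac{\psi_d(3j)}{32\cdot9\sqrt5}\ge\frac1{650}\,\psi_d\Big(\log\frac1{\pi(S_k)}\Big).$$

This proves Theorem 2(b). $\square$

## 7 Discussion

Ties help a learner through both prior mass and overlap. The gain from overlap is limited by the square root of the dimension, and the slot system attains that limit.

The characterization in [17] is uniform in $\delta$, whereas Remark 1 fixes $\delta$. We close by determining the region at very high confidence. There, overlap still reduces the cost of the rank, but it leaves the cost of confidence unchanged.

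**Theorem 4.** *Suppose the groups are $d$-wise intersecting and have degree at most $d$. Let $\delta\le(d+1)^{-3}$, and define*

$$\beta_k=\begin{cases}0&k\le d,\\ \psi_d(L_k)+\min\Big\{1,\sqrt{\log(1/\delta)/n}\Big\}&k>d.\end{cases}$$

*There are universal constants $c,C>0$ such that $(C\beta_k)$ is achievable with probability $1-\delta$. Conversely, every function achievable with that probability satisfies $\epsilon_k^*\ge c\beta_k$ for all $k$, after reordering the groups.*

For $d=1$, this recovers the characterization of [17] for finite classes and $\delta\le1/8$.

*Proof.* Assume $m>d$, since otherwise there is nothing to prove.

*Achievability.* If $n=1$, return $h([d])$. Otherwise, run Algorithm 1 on the first $n'=\lfloor n/2\rfloor\ge n/3$ points. Replacing $n$ by $n'$ multiplies $\psi_d$ by at most $3$.

Fix a scenario in $\mathcal P_{S_k}$. Since $|r_{t,k}|\le1$, inequalities (4) and (5) and the Azuma–Hoeffding inequality give, with probability at least $1-\delta/3$,

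$$\epsilon(\bar\nu)\le18\,\psi_d(L_k)+\sqrt{2\log(3/\delta)/n'}.$$

Draw $J=\lceil\log_2(3/\delta)\rceil$ candidates independently from $\bar\nu$. By Markov's inequality, with probability at least $1-\delta/3$ one of them has error at most $2\epsilon(\bar\nu)$.

Form a list with $h([d])$ first, followed by the candidates. Apply Fact 1 to this list, using the remaining data and failure probability $\delta/3$. This adds $O(\sqrt{\log(1/\delta)/n})$ to the error. If $k\le d$, the first entry is a minimizer, and Fact 1 gives error $0$. As errors never exceed $1$, achievability follows.

*Converse.* Sort the groups by $\epsilon_k^*$. Each $h$ misses one of the first $d+1$ groups, say $S_{j(h)}$. For $x\in\{0,1\}^{d+1}$, let $l(x,h)=x(j(h))$.

Let $P_0$ be uniform. Obtain $P_j$ from it by raising the mean of coordinate $j$ by

$$\theta=\tfrac15\min\Big\{1,\sqrt{\log(1/\delta)/n}\Big\}.$$

Then $(P_j,l)\in\mathcal P_{S_j}$, and the error is $\theta$ on the event $E_j=\{j(\hat h)=j\}$.

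Some $j$ has $\mathbb P_{P_0}[E_j]\ge1/(d+1)$. Also, $\mathbb E_{P_0}[dP_0/dP_j]=(1-4\theta^2)^{-1}$. By Cauchy–Schwarz,

$$\mathbb P_{P_j}[E_j]\ge\frac{(1-4\theta^2)^n}{(d+1)^2}\ge e^{-8n\theta^2}\delta^{2/3}\ge\delta^{8/25+2/3}>\delta.$$

Thus $\epsilon_k^*\ge\theta$ for all $k>d$. For $d<k<16d$, we have $L_k\le3$, so (1) gives $\psi_d(L_k)=O(1/\sqrt n)=O(\theta)$. For $k\ge16d$, Theorem 2(a) supplies the term $\psi_d(L_k)$, with the same ordering. $\square$

Two questions remain open. The first is the exact dependence on $\delta$ between a constant and $(d+1)^{-3}$. Theorem 4 shows that multiplying $\psi_d(L_k)$ by a power of $\log(1/\delta)$ cannot suffice. The second is to find, for an arbitrary family of groups, where its achievable region lies within the factor $O(\sqrt d)$ between (3) and Theorem 2(b).

## A Proof of Theorem 3

Use the data domain $[0,1]^{\mathcal H}$ and the loss $l(x,h)=x(h)$. This fixes the law of the penalty $\gamma$. Set

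$$N=\lfloor\tau/4\rfloor,\qquad\theta=\tfrac18\min\big\{1,\sqrt{(\log N)/n}\big\}.$$

Then $N\ge\max\{5000,\tau/5\}$. The uniform prior shows that $\tau\le|\mathcal H|$, so we may let $W$ consist of the $N$ hypotheses with the smallest penalties. Ties are broken in a fixed order.

By the minimax theorem, some distribution $\mu$ on $[m]$ has $\mu(F_h)\le1/\tau$ for all $h$. A group drawn from $\mu$ meets $W$ with probability at most $N/\tau\le1/4$. Hence some fixed $k$ satisfies

$$\mathbb P[S_k\cap W=\emptyset]\ge3/4.$$

Let $x(h)=1/2-\theta$ for $h\in S_k$, and let the other coordinates be independent fair bits. This scenario belongs to $\mathcal P_{S_k}$, and every hypothesis outside $S_k$ has error $\theta$.

Suppose $S_k\cap W=\emptyset$ and some $h\in W$ has $R_{\rm Emp}(h)<1/2-\theta$. Then each member of $S_k$ either has infinite penalty or has a strictly larger objective than $h$. So the output lies outside $S_k$.

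It remains to bound the probability that such an $h$ exists. Let $E$ be the event that the average of $n$ bits is below $1/2-\theta$. Let $Q$ make the bits i.i.d. $\mathrm{Ber}(1/2-2\theta)$. Since $n\theta^2\ge1/64$, Cantelli's inequality gives

$$Q(E)\ge\frac{\theta^2}{\theta^2+1/(4n)}\ge\frac1{17}.$$

For fair bits, Cauchy–Schwarz then gives

$$\mathbb P(E)\ge Q(E)^2(1+16\theta^2)^{-n}\ge\frac{N^{-1/4}}{289}\ge\frac2N.$$

Condition on any $\gamma$ for which $S_k\cap W=\emptyset$. The $N$ empirical risks on $W$ are independent, so one of them is below $1/2-\theta$ with probability at least $1-e^{-2}$. The error is therefore $\theta$ with probability at least $\frac34(1-e^{-2})>\frac12$. $\square$

## B Proof of Lemma 4

Suppose the first alternative fails. By the minimax theorem, some distribution $\mu$ on $I$ has $\mu(F_h)\le M^{-2}$ for every $h$. Draw $dM^2$ indices independently from $\mu$. Call the first $dM$ draws *early* and the others *late*. Consider two events:

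- $B$: some $F_h$ contains at least $5d$ early draws.
- $B'$: some $F_h$ contains at least $5d$ early draws and at most $2d$ late draws.

Given early draws for which $B$ holds, fix a witness $h$. The expected number of late draws in $F_h$ is at most $d$. Markov's inequality therefore gives $\mathbb P(B)\le2\,\mathbb P(B')$.

To bound $\mathbb P(B')$, fix the $dM^2$ draws and place them in uniformly random order. By Sauer's lemma [14], a family of VC dimension at most $d$ cuts out at most $(eN/d)^d$ subsets of $N\ge d$ points. So the sets $F_h$ cut out at most $(eM^2)^d$ subsets of the draws.

For each such subset of size at least $5d$, mark $5d$ of its elements before ordering. If the subset witnesses $B'$, then at least $3d$ marked elements are early. Any $3d$ given elements are all early with probability at most $M^{-3d}$. A union bound gives

$$\mathbb P(B)\le2\,(eM^2)^d\,2^{5d}M^{-3d}=2\Big(\frac{32e}M\Big)^d<1.$$

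For any outcome outside $B$, the early draws satisfy the second alternative. $\square$
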